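# On the critical level of the discrepancy principle for a regularized Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how close to one the number $\tau$ in the discrepancy principle can be for the Levenberg–Marquardt method with a priori parameters $\alpha_k$. The operator satisfies the usual Lipschitz range condition, and $\sum\alpha_k^{-1}$ diverges at most geometrically. Under a source condition of order $0<\nu\le 1/2$ with a small source element, the method remains order optimal if $\tau-1$ decreases like $\delta^{4\nu}$, where $\delta$ is the noise level. If $\tau-1$ decreases faster, the error can tend to infinity for a fixed quadratic operator. The same threshold applies, in the worst case, to every algorithm that must reach the discrepancy level with a bounded number of evaluations. For $\alpha_k=r^k$, and noise levels not exceeding the initial error after scaling, the worst-case radius of convergence has the exact order $\sqrt{r(1-1/\tau)}$.

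**Mathematics Subject Classification** 65J15 · 65J20 · 47J06

## 1 Introduction

This paper is concerned with ill-posed equations

$$F(x)=y, \tag{1.1}$$

where $F:D(F)\subset X\to Y$ is a Fréchet differentiable operator between real Hilbert spaces. A solution $x^\dagger$ is to be recovered from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Starting from $x_0^\delta=x_0$, the Levenberg–Marquardt method computes

$$x_{k+1}^\delta=x_k^\delta-\left(\alpha_kI+F'(x_k^\delta)^*F'(x_k^\delta)\right)^{-1}F'(x_k^\delta)^*\left(F(x_k^\delta)-y^\delta\right), \tag{1.2}$$

and the discrepancy principle stops it at the first index $k_\delta$ with

$$\|F(x_{k_\delta}^\delta)-y^\delta\|\le\tau\delta. \tag{1.3}$$

Hanke [1,2] analyzed this method with adaptively chosen $\alpha_k$. Jin [6] treated the a priori choice $\alpha_k=\alpha_0r^k$, $0<r<1$, under the range condition

$$F'(x)=Q(x,z)F'(z),\qquad \|I-Q(x,z)\|\le K_0\|x-z\| \tag{1.4}$$

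from [4]. For every fixed $\tau>1$ he proved convergence when $K_0\|x_0-x^\dagger\|$ is below an unspecified number depending on $\tau$ and $r$. He also obtained the optimal rate $O(\delta^{2\nu/(1+2\nu)})$ when

$$x_0-x^\dagger=\left(F'(x^\dagger)^*F'(x^\dagger)\right)^\nu\omega \tag{1.5}$$

with $0<\nu\le1/2$ and small $\omega$. Rates for more general sequences and methods are given in [5,7,8].

The freedom to take any $\tau>1$ is stressed in [6]. The experiments there favor $\tau$ close to one, and they suggest that a small $r$ saves iterations at some risk. The existing theory does not say how far either choice can be pushed, since the estimates in [6–8] contain factors $1/(\tau-1)$ and come with no lower bounds. For linear problems even the critical level $\tau=1$, studied by Vainikko [10], is usable (see Remark 1). One might therefore suspect that these factors are only an artifact of the proofs.

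We will show that the factors can be removed from the error bound, but that nonlinearity imposes a true restriction on $\tau$. Under (1.4), (1.5) with small $\omega$, and a growth condition on $\sum\alpha_k^{-1}$, the critical level is

$$\tau-1\asymp\delta^{4\nu}.$$

Above this level the method is order optimal, with a constant that stays bounded as $\tau\to1$. Below it the method can stop with an error of size $1/\delta$. No other algorithm with a bounded number of evaluations can then guarantee both (1.3) and a bounded error. We also determine, up to absolute factors, how the radius of convergence in [6] depends on $\tau$ and $r$. Our lower bounds concern the class of operators satisfying (1.4), and we do not claim that they are attained by a particular differential equation.

Section 2 states the results. The upper bounds are proved in Sects. 3–6, and the examples are constructed in Sects. 7 and 8.

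## 2 Main results

We write

$$T:=F'(x^\dagger),\qquad \mathcal A:=T^*T,\qquad \mathcal B:=TT^*,\qquad e_0:=x_0-x^\dagger.$$

We call the problem (1.1) *admissible* if $D(F)$ contains the open unit ball around $x^\dagger$, condition (1.4) holds on this ball with $K_0=1$, and $\|T\|\le1$.

This is only a normalization. Suppose that (1.4) holds on a ball of radius $\rho$ and that $\|T\|\le L$. Put $K=\max\{K_0,1/\rho\}$ and replace $F,x,\delta,\alpha_k$ by $(K/L)F(\cdot/K)$, $Kx$, $K\delta/L$, $\alpha_k/L^2$. The method is unchanged and the problem becomes admissible. The setting of [6], where $L=\sqrt{\alpha_0}$, corresponds to $\alpha_k=r^k$.

For a sequence of positive numbers $\alpha_k$ we set $t_k:=1+\sum_{j<k}\alpha_j^{-1}$. We assume that, for some $q>1$,

$$\lim_{k\to\infty}t_k=\infty\quad\text{and}\quad t_{k+1}\le q^2t_k,\quad k\ge0. \tag{2.1}$$

For $\alpha_k=r^k$ this holds with $q^2=2/r$. The method is *well-defined* if $k_\delta$ is finite and the iterates up to $k_\delta$ lie in $D(F)$. It is *convergent* if it is well-defined for all small $\delta$ and $x_{k_\delta}^\delta\to x^\dagger$ as $\delta\to0$, for every choice of the data.

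**Theorem 1** *There are absolute constants $0<c_0<1$ and $C_0$ such that the following holds for every admissible problem and every sequence satisfying (2.1).*

*(i) Let $e_0=\mathcal A^\nu\omega$ with $0\le\nu\le1/2$, let $0<\delta\le\|\omega\|$ and $\tau>1$, and assume*

$$q^{1+4\nu}\|\omega\|\le c_0,\qquad q^{1+2\nu}\|\omega\|\,\delta^{2\nu}\le c_0\sqrt{\tau^2-1}. \tag{2.2}$$

*Then the method (1.2), (1.3) is well-defined, $t_k\le\delta^{-2}$ for $k<k_\delta$, and*

$$\|x_{k_\delta}^\delta-x^\dagger\|\le C_0q^3\|\omega\|^{1/(1+2\nu)}(\tau\delta)^{2\nu/(1+2\nu)}. \tag{2.3}$$

*(ii) Let $e_0\in\mathcal N(T)^\perp$ and $q\|e_0\|\le c_0$. If $\tau=\tau(\delta)$ stays in a compact subset of $(1,\infty)$, then the method is convergent.*

For $\alpha_k=r^k$, part (i) retains the bound $k_\delta=O(1+|\log\delta|)$ of [6].

To see that the power of $\delta$ in (2.2) is sharp, let $X=Y=\ell^2\times\ell^2$, let $\sigma_m=2^{-m}$, and consider

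$$F(u,v)=\left(\sigma_mu_m,\ \sigma_m^6v_m+\tfrac12\sigma_mu_m^2\right)_{m\ge1}. \tag{2.4}$$

This quadratic operator satisfies (1.4) on the whole space with $K_0=1$. Its derivative is everywhere compact and injective, with dense range.

**Theorem 2** *Let $F$ be given by (2.4), let $x_0=0$, let (2.1) hold, and let $0\le\nu\le1/2$. Suppose that $\tau(\delta)\ge1$ and*

$$\liminf_{\delta\to0}\ (\tau(\delta)-1)\,\delta^{-4\nu}=0.$$

*Then for every $\eta>0$ there is an $x^\dagger$ such that the problem is admissible, $e_0=\mathcal A^\nu\omega$ with $\|\omega\|\le\eta$, and the following holds. Along a sequence $\delta\to0$ there are data $y^\delta$ for which the method is well-defined and*

$$\|x_{k_\delta}^\delta-x^\dagger\|\ge\frac1{4\delta}.$$

The two theorems immediately give a characterization.

**Corollary 1** *Let (2.1) hold, let $0\le\nu\le1/2$, and let $\tau(\delta)\ge1$ be bounded. The following are equivalent.*

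*(a) There is an $\eta>0$ such that the method is convergent for all admissible problems with $e_0=\mathcal A^\nu\omega$, $\omega\in\mathcal N(T)^\perp$ and $\|\omega\|\le\eta$.*

*(b) $\liminf_{\delta\to0}(\tau(\delta)-1)\delta^{-4\nu}>0$.*

The threshold is not peculiar to (1.2). By an *$N$-step algorithm* we mean any procedure, possibly randomized, which receives $x_0,y^\delta,\delta,\tau,\nu,\eta$, evaluates $F$ and $F'$ at no more than $N$ adaptively chosen points, and returns a point $\hat x$.

**Theorem 3** *Let $X=Y=\ell^2\times\mathbb R$, $0\le\nu\le1/2$, $0<\delta\le\eta\le1$ and*

$$1\le\tau\le1+2^{-17}\eta^2\delta^{4\nu}.$$

*For every $N$, every $N$-step algorithm and every $H>1$ there are an admissible problem, an initial guess with $e_0=\mathcal A^\nu\omega$ and $\|\omega\|\le\eta$, and data with noise level $\delta$, such that with probability at least $1-1/H$*

$$\|F(\hat x)-y^\delta\|>\tau\delta\quad\text{or}\quad\|\hat x-x^\dagger\|\ge H.$$

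We next fix $\tau>1$ and $\alpha_k=r^k$. Let $\eta_\infty(\tau,r)$ be the supremum of those $\eta$ for which the method is convergent for all admissible problems with $e_0\in\mathcal N(T)^\perp$ and $\|e_0\|\le\eta$. Define $\eta_0(\tau,r)$ in the same way, with the additional requirement that the method be well-defined for all $0<\delta\le\|e_0\|$.

**Theorem 4** *For all $\tau>1$ and $0<r<1$,*

$$\eta_0(\tau,r)\asymp\sqrt{r(1-1/\tau)}\quad\text{and}\quad\eta_\infty(\tau,r)\asymp\sqrt r,$$

*where $\asymp$ denotes upper and lower bounds with absolute constants.*

For comparison, the hypotheses of [6, Theorem 1] with $\rho=1$ imply $\|e_0\|<(\tau-1)\sqrt r(1-\sqrt r)$.

The growth restriction in (2.1) is equivalent to the one proposed as sufficient in [6, footnote 2]. Our last result shows that it is necessary, even for exact data.

**Theorem 5** *Suppose that $\sup_kt_{k+1}/t_k=\infty$. For every $\eta>0$ there are an admissible problem with injective $T$ and an initial guess with $\|e_0\|\le\eta$ for which the iterates (1.2) with $y^\delta=y$ are unbounded.*

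In Sects. 3–6 the problem is admissible and we use the notation

$$n:=y^\delta-y,\qquad e_k:=x_k^\delta-x^\dagger,\qquad d_k:=F(x_k^\delta)-y^\delta,\qquad f_k:=\|d_k\|^2-\|n\|^2.$$

The proof of Theorem 1 has three steps.

- In Sect. 3 we write (1.2) as a perturbation of the nonstationary iterated Tikhonov method of [3].
- In Sect. 4 we replace the usual bound $\delta\sqrt{t_k}$ for the propagated noise, which causes the factor $1/(\tau-1)$, by the *effective noise*
$$D_k:=t_k\|(I+t_k\mathcal A)^{-1/2}T^*n\|\le\delta\sqrt{t_k}.$$
We show that fitting this part of the noise lowers the squared residual by a multiple of $D_k^2/t_k$.
- In Sect. 5 we deduce that $D_k$ is controlled by the approximation error as long as the method has not stopped and $\delta\sqrt{t_k}$ is small. Condition (2.2) forces the method to stop while this smallness still holds.

## 3 Preliminary estimates

Integrating (1.4) along a segment gives, for $x,z$ in the unit ball around $x^\dagger$,

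$$\|F(x)-F(z)-F'(z)(x-z)\|\le\tfrac12\|x-z\|\,\|F'(z)(x-z)\|. \tag{3.1}$$

The next lemma combines a variant of the decomposition in [6, Sect. 4] with a version of [6, Lemma 10] for noisy data.

**Lemma 1** *If $\|e_k\|\le1/4$ and $\|d_k\|\le\sqrt{\alpha_k}$, then $\|e_{k+1}\|\le3/4$, $\|d_{k+1}\|\le\|d_k\|$, and*

$$\alpha_k(e_{k+1}-e_k)=-T^*(Te_{k+1}-n-w_k) \tag{3.2}$$

*for some $w_k\in Y$ with $\|w_k\|\le3\|e_k\|(\|d_k\|+\delta)$.*

*Proof* Put $h=e_{k+1}-e_k$, $Q=Q(x_k^\delta,x^\dagger)$, $T_k=QT$ and $z=d_k+T_kh$. By (1.2), $\|h\|\le\|d_k\|/(2\sqrt{\alpha_k})\le1/2$ and $\alpha_kh=-T_k^*z$. Hence $\|e_{k+1}\|\le3/4$ and

$$\|d_k\|^2=\|z\|^2+2\alpha_k\|h\|^2+\|T_kh\|^2. \tag{3.3}$$

From (3.1) and $\|z\|\le\sqrt{\alpha_k}$ we obtain

$$\|d_{k+1}\|^2\le\left(\|z\|+\tfrac12\|h\|\|T_kh\|\right)^2\le\|z\|^2+\sqrt{\alpha_k}\|h\|\|T_kh\|+\tfrac1{16}\|T_kh\|^2\le\|d_k\|^2.$$

The identity (3.2) holds with

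$$w_k:=Te_{k+1}-n-Q^*z=\left[Te_k-F(x_k^\delta)+y\right]+(I-Q)Th+(I-Q^*)z.$$

Thus $\|w_k\|\le\|e_k\|(\frac12\|Te_k\|+\|Th\|+\|z\|)$. By (3.1), $\|Te_k\|\le\frac87(\|d_k\|+\delta)$. By (1.4) and (3.3), $\|Th\|\le\frac43\|d_k\|$ and $\|z\|\le\|d_k\|$. These bounds give the estimate on $w_k$. □

For $j\le l$ and $\lambda\ge0$ let $R_{j,l}(\lambda):=\prod_{i=j}^{l-1}(1+\lambda/\alpha_i)^{-1}$. We will use the elementary relations

$$e^{-(t_l-t_j)\lambda}\le R_{j,l}(\lambda)\le\frac1{1+(t_l-t_j)\lambda},\qquad\sum_{j<l}\alpha_j^{-1}\lambda R_{j,l}(\lambda)=1-R_{0,l}(\lambda). \tag{3.4}$$

If (3.2) holds for all indices below $l$, then

$$e_l=R_{0,l}(\mathcal A)e_0+\sum_{j<l}\alpha_j^{-1}R_{j,l}(\mathcal A)T^*(n+w_j). \tag{3.5}$$

## 4 An estimate for the effective noise

In this section we fix $k\ge1$ and write $t=t_k$ and

$$|x|:=\left(\|x\|^2+t\|Tx\|^2\right)^{1/2}=\|(I+t\mathcal A)^{1/2}x\|.$$

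Then $t|(n,Tx)|\le D_k|x|$ for all $x\in X$. We call an index $j<k$ *early* if $t_{j+1}\le t/2$, and *late* otherwise. The perturbations are measured by $\Delta_k:=\Delta'+\Delta''$, where

$$\Delta':=t^{-1/2}\sum_{j<k}\alpha_j^{-1}\|w_j\|,\qquad\Delta'':=\Big(\sum_{j\text{ late}}\alpha_j^{-1}\|w_j\|^2\Big)^{1/2}.$$

**Lemma 2** *Let (3.2) hold for all indices below $k$. Let $\Phi\ge\max\{\|(I+t\mathcal A)^{-1/2}e_0\|,\ \delta/\sqrt t\}$ and $S:=\Phi+\Delta_k$. Then $\|e_k\|\le5S+2D_k$, and there is an index $l\le k$ such that $|e_l|\le5S+2D_k$ and*

$$t\left(\|Te_l-n\|^2-\|n\|^2\right)\le933S^2-\tfrac14D_k^2. \tag{4.1}$$

*Proof* For $l\le k$ we split $e_l=\zeta_l+\xi_l$, where $\zeta_l$ is the contribution of $n$ to (3.5). By (3.4),

$$\sum_{j<l}\alpha_j^{-1}R_{j,l}(\lambda)\le\min\{t,1/\lambda\}\le\frac{2t}{1+t\lambda},$$

so that $|\zeta_l|\le2D_k$. Moreover $T\zeta_l-n=-R_{0,l}(\mathcal B)n$, and $1-R_{0,l}(\lambda)^2\ge(t_l-1)\lambda/(1+t\lambda)$. Since $D_k^2=t^2(\mathcal B(I+t\mathcal B)^{-1}n,n)$, it follows that

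$$t\left(\|T\zeta_l-n\|^2-\|n\|^2\right)\le-\frac{t_l-1}{t}D_k^2. \tag{4.2}$$

We claim that $\|\xi_k\|\le5S$ and that, for some $l\le k$,

$$|\xi_l|\le5S,\qquad t\left(\|T\zeta_l-n\|^2-\|n\|^2\right)\le8S^2-\tfrac12D_k^2. \tag{4.3}$$

If $t<4$, we take $l=k$. Since $\|T\|\le1$, we have $\|e_0\|\le\sqrt5\,\Phi$ and

$$|\xi_k|\le\sqrt5\,\|\xi_k\|\le\sqrt5\,(\|e_0\|+2\Delta')\le5S.$$

Also $D_k\le\delta\sqrt t\le4\Phi$, so (4.2) implies the second part of (4.3).

Now let $t\ge4$, and consider the indices $l\le k$ with $t_l\ge3t/4$. They satisfy $t_l-1\ge t/2$, so (4.2) again gives the second part of (4.3). Write $\xi_l=\xi_l'+\xi_l''$, where $\xi_l''$ is the contribution of the late $w_j$. For early $j$ we have $t_l-t_j\ge t/4$. Hence (3.4) gives $R_{0,l}(\lambda)\le2/(1+t\lambda)$ and $R_{j,l}(\lambda)\le4/(1+t\lambda)$, and therefore

$$|\xi_l'|\le2\Phi+4\Delta'.$$

The sequence $\xi_j''$ vanishes up to the first late index, and for late $j$ it satisfies

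$$\alpha_j(\xi_{j+1}''-\xi_j'')=-T^*(T\xi_{j+1}''-w_j).$$

Taking the inner product with $2\alpha_j^{-1}\xi_{j+1}''$ yields

$$\|\xi_{j+1}''\|^2-\|\xi_j''\|^2+\alpha_j^{-1}\|T\xi_{j+1}''\|^2\le\alpha_j^{-1}\|w_j\|^2.$$

Thus $\|\xi_l''\|\le\Delta''$ for all $l\le k$, and $\sum_{j<k}\alpha_j^{-1}\|T\xi_{j+1}''\|^2\le(\Delta'')^2$. In particular $\|\xi_k\|\le5S$. The weights $\alpha_j^{-1}$ with $j<k$ and $t_{j+1}\ge3t/4$ add up to at least $t/4$. For one such $j$, the index $l=j+1$ therefore satisfies $t\|T\xi_l''\|^2\le4(\Delta'')^2$. Then $|\xi_l''|\le\sqrt5\,\Delta''$, and the claim is proved.

The bounds on $\|e_k\|$ and $|e_l|$ follow at once. Expanding the square and using (4.3), we find that the left side of (4.1) is at most

$$8S^2-\tfrac12D_k^2+2|\xi_l|(|\zeta_l|+D_k)+|\xi_l|^2\le33S^2+30SD_k-\tfrac12D_k^2.$$

Since $30SD_k\le900S^2+\frac14D_k^2$, we obtain (4.1). □

## 5 Justification of the method

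Both parts of Theorem 1 will come from one estimate. We call $\varphi:[1,\infty)\to(0,\infty)$ a *majorant of exponent* $\nu\in[0,1/2]$ if $\varphi$ is nonincreasing, $t^\nu\varphi(t)$ is nondecreasing, and for all $t\ge1$

$$\|(I+t\mathcal A)^{-1/2}e_0\|\le\varphi(t),\qquad\int_1^t\frac{\varphi(s)^2}{\sqrt s}\,ds\le6\varphi(1)\varphi(t)\sqrt t. \tag{5.1}$$

In particular $\sqrt t\,\varphi(t)$ is nondecreasing. We put

$$M:=400,\qquad\kappa:=\frac1{42M},\qquad c_1:=\frac{\kappa^2}{64},\qquad\varphi_k:=\varphi(t_k),\qquad\Lambda_k:=\frac{q\delta\sqrt{t_k}}\kappa.$$

**Proposition 1** *Let (2.1) hold, let $\tau>1$, and let $\varphi$ be a majorant of exponent $\nu$ with*

$$q^{1+4\nu}\varphi(1)\le c_1,\qquad0<\delta\le\varphi(1),\qquad q\,\varphi\big((q\delta)^{-2}\big)\le c_1\sqrt{\tau^2-1}. \tag{5.2}$$

*Then the method is well-defined, $\Lambda_k\le1$ for $k<k_\delta$, and*

$$\|e_{k_\delta}\|\le810\,q^3\inf_{s\ge1}\left(\varphi(s)+\tau\delta\sqrt s\right). \tag{5.3}$$

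*Proof* We show by induction that

$$\Lambda_k\le1,\qquad\|e_k\|\le M\varphi_k,\qquad D_k\le M\varphi_k,\qquad\|d_k\|\le\delta+\frac{M\varphi_k}{\sqrt{t_k}} \tag{5.4}$$

as long as the method has not stopped. For $k=0$ this follows from $q\delta\le c_1\le\kappa$, $\|e_0\|\le\sqrt2\varphi_0$, $D_0\le\delta\le\varphi_0$ and (3.1). Let $k\ge1$, assume (5.4) for all $j<k$, and write $t=t_k$. By (2.1), $\Lambda_k\le q$, that is, $\delta\sqrt t\le\kappa$.

*Step 1: the perturbations.* For $j<k$ we have $\|e_j\|\le Mc_1\le1/4$ and

$$\|d_j\|/\sqrt{\alpha_j}\le q\sqrt{t_j}\,\|d_j\|\le\kappa+Mc_1\le1.$$

So Lemma 1 applies to all $j<k$. In particular $\|e_k\|\le3/4$ and $f_k\le f_l$ for $l\le k$. For $s\in[t_j,t_{j+1}]$ we have $\varphi_j\le q^{2\nu}\varphi(s)$ and $t_j^{-1/2}\le qs^{-1/2}$. Hence

$$\|w_j\|\le6M\delta\varphi_j+\frac{3M^2\varphi_j^2}{\sqrt{t_j}}\le W(s):=6Mq\delta\varphi(s)+3M^2q^{1+4\nu}\frac{\varphi(s)^2}{\sqrt s}.$$

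Since $\int_1^t\varphi(s)\,ds\le2t\varphi_k$, we obtain from (5.1) and (5.2) that

$$\Delta'\le t^{-1/2}\int_1^tW(s)\,ds\le\left(12Mq\delta\sqrt t+18M^2c_1\right)\varphi_k.$$

For late $j$ we take $s=t_{j+1}>t/2$, for which $\varphi(s)\le\min\{\varphi(1),\sqrt2\varphi_k\}$. This gives

$$\Delta''\le\sqrt t\,\max_{j\text{ late}}W(t_{j+1})\le\left(9Mq\delta\sqrt t+6M^2c_1\right)\varphi_k.$$

As $21M\kappa=1/2$ and $24M^2c_1\le1/2$, we conclude that

$$\Delta_k\le\max\{1,\Lambda_k\}\,\varphi_k\le q\varphi_k. \tag{5.5}$$

*Step 2: the residual.* Since $\delta\le\varphi(1)\le\sqrt t\,\varphi_k$, Lemma 2 applies with $\Phi=\varphi_k$, and $S\le2\max\{1,\Lambda_k\}\varphi_k\le2c_1$. Let $l$ be the index it provides, and put $E:=|e_l|$. Then $E\le10c_1+2\kappa\le10^{-2}$.

By (3.1), $d_l$ differs from $Te_l-n$ by a vector of norm at most $E^2/(4\sqrt t)$. Replacing $Te_l-n$ by $d_l$ therefore increases the left side of (4.1) by at most

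$$\tfrac12E^2\left(E+\delta\sqrt t\right)+\tfrac1{16}E^4\le\tfrac1{64}E^2\le S^2+\tfrac18D_k^2.$$

Together with $f_k\le f_l$ this gives the key inequality

$$t_kf_k+\tfrac18D_k^2\le4000\max\{1,\Lambda_k\}^2\varphi_k^2. \tag{5.6}$$

*Step 3: closing the induction.* Suppose that the method does not stop at $k$. Then $f_k>(\tau^2-1)\delta^2$.

If $\Lambda_k>1$, then $t_k>\kappa^2(q\delta)^{-2}\ge1$, and so $\varphi_k\le\kappa^{-1}\varphi((q\delta)^{-2})$. Now (5.6) and (5.2) give

$$f_k\le4000\,\kappa^{-2}q^2\delta^2\varphi_k^2\le4000\,\kappa^{-4}c_1^2(\tau^2-1)\delta^2\le(\tau^2-1)\delta^2,$$

which is a contradiction. Thus $\Lambda_k\le1$.

Since $f_k>0$, (5.6) implies $D_k\le179\varphi_k$ and $\|d_k\|\le\delta+\sqrt{f_k}\le\delta+64\varphi_k/\sqrt{t_k}$. Lemma 2 then gives $\|e_k\|\le368\varphi_k$. This proves (5.4). As $\Lambda_k\to\infty$, the method must stop.

*Step 4: the error.* Let $k=k_\delta$. If $k\ge1$, Steps 1 and 2 are valid for this $k$. The quotient $D_j/t_j$ is nonincreasing in $j$, so

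$$D_k\le q^2D_{k-1}\le Mq^2\varphi_{k-1}\le Mq^3\varphi_k.$$

Lemma 2 and (5.5) yield $\|e_k\|\le810q^3\varphi_k$, and this also holds if $k=0$. We have thus obtained the bound in (5.3) for every $s\le t_k$.

Let $s>t_k$. By (3.5) and (5.5), $e_k=R_{0,k}(\mathcal A)e_0+T^*v$ with

$$\|v\|\le t_k\delta+q\sqrt{t_k}\,\varphi_k\le s\delta+q\sqrt s\,\varphi(s).$$

By (3.1) and (1.3), $\|Te_k\|\le2\|F(x_k^\delta)-y\|\le4\tau\delta$. Since $1\le(1+s\lambda)^{-1}+s\lambda$, we arrive at

$$\|e_k\|\le\|(I+s\mathcal A)^{-1/2}e_k\|+\sqrt s\,\|Te_k\|\le\varphi(s)+\frac{\|v\|}{\sqrt s}+4\tau\delta\sqrt s\le2q\varphi(s)+5\tau\delta\sqrt s.$$

This completes the proof of (5.3). □

## 6 Proof of Theorem 1

We take $c_0=c_1/2$. If $\nu\le1/3$, the integral condition in (5.1) follows from the two monotonicity conditions, because then $\varphi(s)^2\le\varphi(1)\varphi(t)(t/s)^{1/3}$ for $s\le t$.

(i) Let $\varphi(t)=\|\omega\|t^{-\nu}$. The first condition in (5.1) follows from $\lambda^\nu(1+t\lambda)^{-1/2}\le t^{-\nu}$. For $\nu>1/3$ the integral in (5.1) is at most

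$$\|\omega\|^2\int_1^\infty s^{-7/6}\,ds=6\|\omega\|^2\le6\varphi(1)\varphi(t)\sqrt t.$$

Thus $\varphi$ is a majorant in all cases, and the assumptions imply (5.2). Proposition 1 applies, and (2.3) follows from (5.3) with $s=\max\{1,(\|\omega\|/(\tau\delta))^{2/(1+2\nu)}\}$.

(ii) If $e_0=0$, then $k_\delta=0$. Otherwise $\psi(s):=\|(I+s\mathcal A)^{-1/2}e_0\|$ is positive, and it decreases to zero because $e_0\in\mathcal N(T)^\perp$. Choose $0<\nu\le1/3$ with $q^{4\nu}\le2$ and set

$$\varphi(t):=\sup_{1\le s\le t}(s/t)^\nu\psi(s).$$

Then $\varphi\ge\psi$, $\varphi$ is nonincreasing, and $t^\nu\varphi(t)$ is nondecreasing. So $\varphi$ is a majorant. Moreover $\varphi(1)\le\|e_0\|$ and

$$\varphi(t)\le\max\{t^{-\nu/2}\psi(1),\psi(\sqrt t)\}\to0\quad\text{as }t\to\infty.$$

Hence (5.2) holds for all small $\delta$, and (5.3) with $s=1/\delta$ gives convergence. □

*Remark 1* If $F$ is linear, then $w_j=0$ and the residuals decrease without any smallness assumption. For any majorant with $\delta\le\varphi(1)$, Lemma 2 gives $t_kf_k+\frac14D_k^2\le933\varphi_k^2$ for every $k\ge1$. Thus $D_k\le M\varphi_k$ whenever $\|d_k\|>\delta$. Step 4 then proves (5.3) for $\tau=1$ as well, provided that the method stops, which it does if $T$ has dense range. The failure in Theorem 2 is therefore a nonlinear effect.

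## 7 Proof of Theorems 2 and 3

We begin with two observations. First, suppose that

$$F'(x)=(I+G(x))T_0,\qquad G(x)G(z)=0,\qquad\|G(x)-G(z)\|\le\|x-z\| \tag{7.1}$$

for all $x,z$, with a fixed operator $T_0$. Then (1.4) holds globally with $K_0=1$ and $Q(x,z)=I+G(x)-G(z)$. This applies to the maps

$$(u,v)\mapsto(\sigma u,\ \varepsilon v+\sigma g(u))\quad\text{and}\quad u\mapsto(\sigma u,\ \sigma g(u))$$

whenever $g'$ is Lipschitz with constant one, with $G(x)(y_1,y_2)=(0,g'(u)y_1)$. It also applies to the direct sums of such maps used below, and in particular to (2.4).

Second, $\mathcal R(T^*)=\mathcal R(\mathcal A^{1/2})$ and the interpolation inequality show that, for $0\le\nu\le1/2$,

$$e=T^*w\quad\Longrightarrow\quad e=\mathcal A^\nu\omega\ \text{ with }\ \|\omega\|\le\|e\|^{1-2\nu}\|w\|^{2\nu}. \tag{7.2}$$

*Proof of Theorem 2* We may assume $\eta\le c_0/q$. Put $\omega_i=2^{-i}\eta$ for $i\ge1$. By hypothesis there are $0<\delta_i\le\omega_i$ with

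$$\tau(\delta_i)-1\le\tfrac1{64}\,\omega_i^2(\delta_i/8)^{4\nu}.$$

Define $m_i$ by $\delta_i/8<\sigma_{m_i}\le\delta_i/4$. We choose the $\delta_i$ to decrease so fast that the $m_i$ are distinct. Let $x^\dagger$ have the components $u_{m_i}=a_i:=\omega_i\sigma_{m_i}^{2\nu}$, all other components being zero.

Then $\|x^\dagger\|\le\eta$ and $\|T\|\le(1+\eta)\|F'(0)\|\le1$, so the problem is admissible. On the block with index $m_i$ we have

$$e_0=(-a_i,0)=T^*(-a_i/\sigma_{m_i},0).$$

Applying (7.2) in each block gives $e_0=\mathcal A^\nu\omega$ with $\|\omega\|^2\le\sum_i\omega_i^2\le\eta^2$.

Fix $i$ and write $\delta,m,\sigma,a,\tau$ for $\delta_i,m_i,\sigma_{m_i},a_i,\tau(\delta_i)$. Our choices imply $\sigma^2\le a\le1$ and $\tau-1\le a^2/64$. We obtain $y^\delta$ from $y$ by replacing its $m$-th block $(\sigma a,\sigma a^2/2)$ with $(0,b)$, where

$$b:=\tfrac12\sigma a^2+\sqrt{\delta^2-\sigma^2a^2}.$$

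Then $\|y^\delta-y\|=\delta$. Since $1/8<\sigma/\delta\le1/4$,

$$b\ge\delta+\delta a^2\left(\frac\sigma{2\delta}-\frac{\sigma^2}{\delta^2}\right)\ge\delta+\frac{\delta a^2}{32}\ge\tau\delta+\frac{\delta a^2}{64}. \tag{7.3}$$

The iteration acts separately on each block. When $u_m=0$, the derivative in block $m$ is $\operatorname{diag}(\sigma,\sigma^6)$ and the residual is $(0,\sigma^6v_m-b)$. Hence $u_m$ remains zero at every step, and the residual in this block has norm $bR_{0,k}(\sigma^{12})\to0$.

The remaining blocks form an admissible problem with exact data. Theorem 1(i), with $\nu=0$, $\tau=2$ and arbitrarily small noise levels, shows that its residual norms have infimum zero. A residual that vanishes stays zero, so their limit inferior is zero as well. Thus $k_\delta$ is finite.

At the stopping index $|\sigma^6v_m-b|\le\tau\delta$. By (7.3),

$$\|x_{k_\delta}^\delta-x^\dagger\|\ge v_m\ge\frac{\delta a^2}{64\sigma^6}\ge\frac1{16\sigma}\ge\frac1{4\delta}.\qquad\square$$

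*Proof of Theorem 3* We hide the nonlinearity in a direction that the algorithm does not explore, a device familiar from the lower bounds of Nemirovsky and Yudin [9]. Put

$$\sigma=\frac\delta{16},\qquad a=\eta\sigma^{2\nu},\qquad\varepsilon=\frac{\delta a^2}{512H},\qquad g(s)=\tfrac12\max\{s-a/2,0\}^2.$$

Then $\tau-1\le a^2/512$. For $(u,v)\in\ell^2\times\mathbb R$ and $j\ge1$ let

$$F_j(u,v)=(\sigma u,\ \varepsilon v+\sigma g(u_j)),\qquad x_j^\dagger=(a\mathbf e_j,0),\qquad x_0=0,$$

where $\mathbf e_j$ is the $j$-th unit vector. Each $F_j$ satisfies (7.1), and $\|F_j'(x_j^\dagger)\|\le2\sigma\le1$. So each problem is admissible. Since $e_0=T^*(-a\mathbf e_j/\sigma,0)$, (7.2) gives the source condition with $\|\omega\|\le\eta$.

We use the same data for all $j$, namely

$$y^\delta=(0,b),\qquad b=\tfrac18\sigma a^2+\sqrt{\delta^2-\sigma^2a^2}.$$

Then $\|y^\delta-F_j(x_j^\dagger)\|=\delta$ and

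$$b\ge\delta\left(1+\frac{a^2}{256}\right)\ge\tau\delta+\varepsilon H. \tag{7.4}$$

Run the algorithm with these data on the linear operator $(u,v)\mapsto(\sigma u,\varepsilon v)$. Let $\Omega_j$ be the event that all evaluation points and the output satisfy $|u_j|<a/2$. These are finitely many points of $\ell^2\times\mathbb R$, so the probability of $\Omega_j$ tends to one as $j\to\infty$ by dominated convergence. Fix $j$ for which it is at least $1-1/H$.

On $\Omega_j$, the run on $F_j$ with the same random choices receives the same answers. It therefore returns the same point $\hat x=(\hat u,\hat v)$, and $F_j(\hat x)=(\sigma\hat u,\varepsilon\hat v)$. If $\|F_j(\hat x)-y^\delta\|\le\tau\delta$, then (7.4) forces $\hat v\ge H$, and hence $\|\hat x-x_j^\dagger\|\ge H$. □

## 8 Proof of Theorems 4 and 5

The lower bounds in Theorem 4 follow from Theorem 1 with $\nu=0$ and $q^2=2/r$, because $1-1/\tau\le\min\{1,\tau^2-1\}$. For the upper bounds we need two constructions. In the first, each step passes the error on to the next singular direction and doubles it.

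**Lemma 3** *If $r\le10^{-3}$, then $\eta_\infty(\tau,r)\le320\sqrt r$.*

*Proof* Let $\chi(s)=\cos^2(\pi s)$ on $[1/2,3/2]$ and $\chi(s)=0$ elsewhere. For $i\ge0$ put $\sigma_i=r^{i/2}$ and $a_i=2^ia$, where $a=160\sqrt r$. For $x=(x(i))_{i\ge0}\in\ell^2$ define

$$F(x)(0)=x(0),\qquad F(x)(i+1)=\sigma_{i+1}\big(x(i+1)-4a_i\chi(x(i)/a_i)\big).$$

Let $x^\dagger=0$, so that $T=\operatorname{diag}(\sigma_i)$. We have $F'(x)=(I+G(x))T$, where $G(x)$ is the forward shift with weights $-4\sqrt r\,\chi'(x(i)/a_i)$. Therefore

$$\|G(x)\|\le4\pi\sqrt r\le\tfrac12,\qquad\|G(x)-G(z)\|\le\frac{8\pi^2\sqrt r}a\|x-z\|\le\tfrac12\|x-z\|.$$

So the problem is admissible, with $Q(x,z)=(I+G(x))(I+G(z))^{-1}$.

Take exact data and $x_0=(2a,0,0,\dots)$. We claim that for $k\ge1$ the iterate $x_k$ satisfies

$$x_k(k-1)=a_{k-1},\qquad0\le x_k(i)\le2^{i+1-k}a_i\ \ (i<k-1),\qquad x_k(i)=0\ \ (i\ge k). \tag{8.1}$$

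Since $\chi$ vanishes near $2$, the first step gives $x_1=(a,0,\dots)$. Suppose that (8.1) holds for $k$. As $\chi(1)=1$ and $\chi'(1)=0$, we have

$$F'(x_k)=T,\qquad F(x_k)=Tx_k-4\sigma_ka_{k-1}\mathbf e_k.$$

The next step multiplies each component $i<k$ by $\alpha_k/(\alpha_k+\alpha_i)\le1/2$. It also produces

$$x_{k+1}(k)=\frac{4\sigma_k^2a_{k-1}}{\alpha_k+\sigma_k^2}=a_k.$$

This proves (8.1). Consequently $\|x_k\|\ge2^{k-1}a$, whereas

$$0<\|F(x_k)\|\le2^{1-k}a\sum_{i\ge0}(4\sqrt r)^i+2a(2\sqrt r)^k\to0.$$

With $y^\delta=y$, the index $k_\delta$ is therefore finite and tends to infinity as $\delta\to0$. So does the error. □

In the second construction, one coordinate keeps the method from stopping until the noise has moved another coordinate onto a spurious stationary point.

**Lemma 4** *If $r\le1/10$ and $\theta:=\tau^2-1\le1/2$, then $\eta_0(\tau,r)\le750\sqrt{r\theta}$.*

*Proof* For $k\ge1$ we have $\alpha_kt_k\le r+r/(1-r)\le2.12\,r\le1/4$. Put

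$$\sigma=\sqrt{\alpha_k},\quad\beta=t_k^{-1/2},\quad p=128\sqrt\theta,\quad b=\frac{4\sigma p}\beta,\quad\delta=\sigma\sqrt{64^2+p^2}.$$

Then $b\le750\sqrt{r\theta}$. We fix $k$ so large that $\delta\le b$. Consider

$$F(u,v)=(\beta u,\ \sigma v,\ -\sigma g(v)),\qquad x^\dagger=0,\qquad x_0=(b,0),\qquad y^\delta=(0,\sigma p,64\sigma),$$

where $g$ vanishes on $(-\infty,p/4]$ and $g'$ is Lipschitz with constant one. The problem is admissible by (7.1), $T$ is injective, and $\|y^\delta-y\|=\delta$.

The iteration decouples, with $u_j=bR_{0,j}(\beta^2)$. By (3.4), for $j\le k$ we have $u_j\ge b/e$ and $p(1-R_{0,j}(\sigma^2))\le p/4$. Whatever the choice of $g$, it follows by induction that

$$v_j=p\left(1-R_{0,j}(\sigma^2)\right),\qquad j\le k+1.$$

In particular $a:=v_{k+1}=p(1-\frac12R_{0,k}(\sigma^2))$ lies in $[p/2,5p/8]$.

We now choose $g$. Let $\ell=a-p/4\ge p/4$ and $\gamma\in[1/2,1]$. Set $g''=1$ on $(p/4,p/4+\gamma\ell)$, $g''=-1$ on $(p/4+\gamma\ell,a)$, and $g''=0$ elsewhere. Then

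$$g(a)\ge\ell^2/4\ge p^2/64,\qquad g'(a)=(2\gamma-1)\ell.$$

The number $g'(a)(64+g(a))$ depends continuously on $\gamma$. It is zero for $\gamma=1/2$ and at least $16p$ for $\gamma=1$. We can therefore choose $\gamma$ so that it equals $p-a$. The $v$-component of $F'(x)^*(F(x)-y^\delta)$ then vanishes at $v=a$, so $v_j=a$ for all $j>k$.

For $j\le k$ the squared residual is at least $\beta^2b^2/e^2+64^2\sigma^2$. For $j>k$ it is at least $\sigma^2(64+g(a))^2$. Both numbers are at least $\sigma^2(64^2+2p^2)$, while

$$\tau^2\delta^2=\sigma^2\left(64^2+\tfrac54p^2+\theta p^2\right)\le\sigma^2\left(64^2+\tfrac74p^2\right).$$

Thus the method never stops. □

*Proof of Theorem 4* It remains to treat the parameter ranges not covered by Lemmas 3 and 4.

Let $F(u)=(\cos u,\sin u)$ and $x^\dagger=0$. This problem is admissible, with $Q$ a rotation. For exact data the point $x_0=\pi$ is stationary and its residual has norm $2$. Hence $\eta_\infty\le\pi$. Together with Lemma 3 this gives $\eta_0\le\eta_\infty\le320\sqrt r$ for all $r$. The assertion on $\eta_\infty$ follows, and so does the assertion on $\eta_0$ when $\theta=\tau^2-1>1/2$.

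Let $\theta\le1/2$, so that $\theta\le3(1-1/\tau)$. If $r\le1/10$, Lemma 4 applies. For $r>1/10$ it suffices to show that $\eta_0\le3\sqrt\theta$. Take

$$F(u)=\sigma(u,u^2/2),\qquad x^\dagger=a=3\sqrt\theta,\qquad x_0=0,\qquad y^\delta=(0,\sigma(2+a^2/2)).$$

The noise level is $\delta=\sigma\sqrt{4+a^2}$. For small $\sigma$ the problem is admissible and $\delta\le a$. The point $x_0$ is stationary, and its squared residual is $(1+a^2/4)\delta^2>\tau^2\delta^2$. So the method never stops. □

*Proof of Theorem 5* The assumption means that $\inf_k\alpha_kt_k=0$. For $i\ge1$ put $b_i=2^{-i}\eta$, and choose $k_i$ with

$$\sqrt{\alpha_{k_i}t_{k_i}}\le\min\left\{1,\frac{b_i^2}{72\,i}\right\}.$$

Let $\beta_i=t_{k_i}^{-1/2}$ and $\sigma_i=\sqrt{\alpha_{k_i}}$, so that $\sigma_i\le\beta_i\le1$. Define $g_i$ by $g_i(0)=g_i'(0)=0$, with $g_i''=1$ on $(0,b_i/6)$, $g_i''=-1$ on $(b_i/6,b_i/3)$, and $g_i''=0$ elsewhere. Then $g_i=b_i^2/36$ on $[b_i/3,\infty)$. On $\ell^2\times\ell^2$ let

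$$F(u,v)=\left(\beta_iu_i,\ \sigma_iv_i-\beta_ig_i(u_i)\right)_{i\ge1},\qquad x^\dagger=0,\qquad x_0=(b_i,0)_{i\ge1}.$$

The problem is admissible by (7.1), $T$ is injective, and $\|e_0\|\le\eta$.

As long as $u_i\ge b_i/3$, block $i$ is affine with derivative $\operatorname{diag}(\beta_i,\sigma_i)$. By (3.4) and induction, its first component after $j\le k_i$ steps is $b_iR_{0,j}(\beta_i^2)\ge b_i/e>b_i/3$. After $k_i+1$ steps its second component therefore equals

$$\frac{\beta_ib_i^2}{36\sigma_i}\left(1-R_{0,k_i+1}(\sigma_i^2)\right)\ge\frac{b_i^2}{72\sqrt{\alpha_{k_i}t_{k_i}}}\ge i.$$

Hence the iterates are unbounded. □
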